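# Choosing the truncation level in robust covariance estimation and distributed principal component analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Bao and Zhang [arXiv:2010.06851] made distributed principal component analysis (PCA) robust by truncating the norm of each observation. Their theory sets the truncation level from unknown moments, whereas their main numerical comparison solves an equation of Ke et al. [*Statistical Science* **34** (2019) 454–471]. This paper asks how much is lost by learning the level from the data. We prove that the equation adapts to every moment order between 2 and 4, and we find its exact worst-case constant, which is $2.112\ldots$ under four moments. We then compare with an oracle who knows the covariance matrix and picks the best level after seeing the sample. Against this oracle, the equation loses a factor that grows with the dimension, whatever its right-hand side. A new rule matches the oracle up to a universal constant and a term $\|\Sigma\|_2/\sqrt n$, for every centered distribution with finite covariance and in every dimension. Both rules give distributed PCA guarantees without knowledge of the tails.

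## 1 Introduction

PCA is only as reliable as the covariance estimator behind it, and a few large observations can dominate the sample covariance matrix. Following Catoni (2012), Minsker (2018) and Ke et al. (2019) proposed to shrink such observations. The simplest version is
$$\widehat\Sigma(\tau)=\frac1n\sum_{i=1}^n\big(\|X_i\|_2^2\wedge\tau\big)\frac{X_iX_i^T}{\|X_i\|_2^2}.$$
Li, Bao and Zhang (2020) analyzed it under $2+\epsilon$ moments and inserted it into the distributed algorithm of Fan et al. (2019). Their level $\tau$ depends on the order and size of an unknown moment, and hence differs between servers.

There are several approaches to choosing $\tau$. Minsker (2018) and Wei and Minsker (2017) used the method of Lepski (1990), with prior bounds on a fourth-moment parameter and an error containing a logarithm of the dimension. He and Yan (2026) selected the level of a cross-fitted estimator by a tail-energy criterion. Ke et al. (2019) proposed to solve
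$$\Big\|\sum_{i=1}^n\Big(\frac{\|X_i\|_2^2}{\tau}\wedge1\Big)^2\frac{X_iX_i^T}{\|X_i\|_2^2}\Big\|_2=z,\tag{1}$$
which Li, Bao and Zhang used with $z=\log(2dn)$. Wang et al. (2021) studied the scalar version of (1). Lee and Valiant (2021) used a related equation to estimate a scalar mean with the optimal constant, and Lee et al. (2025) showed that this estimator adapts to low moments. We know of no error bound for the matrix equation. Finally, Abdalla and Zhivotovskiy (2022), Oliveira and Rico (2024) and Jirak et al. (2024) obtained rates without logarithms, assuming that a higher moment of every linear form is controlled by its variance.

We first give a sharp analysis of (1), and then ask whether a data-driven level can compete with *every* other choice on *every* distribution. Our main result is a level $\widetilde\tau$ satisfying
$$\Big(\mathbb E\|\widehat\Sigma(\widetilde\tau)-\Sigma\|_2^2\Big)^{1/2}\le C\Big(\mathbb E\min_{\tau\ge0}\|\widehat\Sigma(\tau)-\Sigma\|_2+\frac{\|\Sigma\|_2}{\sqrt n}\Big),\tag{2}$$
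with $C$ universal. The minimum is inside the expectation, and only second moments are assumed. Thus any bound on the expected error of a fixed or data-driven truncation, or of the sample covariance matrix, transfers to this one estimator, up to $C$ and the last term. To our knowledge, no such inequality was previously available.

Section 2 fixes notation, and Section 3 describes the two rules. The results are stated in Section 4 and discussed in Section 5. Appendix A contains the proofs.

## 2 Notation and definitions

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The letters $c,C$ denote universal positive constants, and $a\lesssim b$ means $a\le Cb$.

Let $X,X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with mean zero and finite covariance matrix $\Sigma\ne0$. Put $R=\|X\|_2^2$ and $U=X/\|X\|_2$, with $U=0$ if $X=0$. Let $Y(\tau)=(R\wedge\tau)UU^T$, so that $\widehat\Sigma(\tau)=n^{-1}\sum_iY_i(\tau)$. With independent random signs $\varepsilon_i$, define
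$$B(\tau)=\|\Sigma-\mathbb EY(\tau)\|_2,\qquad F(\tau)=\mathbb E\Big\|\frac1n\sum_i\varepsilon_iY_i(\tau)\Big\|_2,$$
$$\sigma(\tau)^2=\|\mathbb EY(\tau)^2\|_2,\qquad w(\tau)^2=\sup_{\|\theta\|_2=1}\mathbb E\big(\theta^TY(\tau)\theta\big)^2.$$
For $\alpha\in(1,2]$, the moment parameters of Li, Bao and Zhang are
$$v_\alpha^\alpha=\|\mathbb ER^\alpha UU^T\|_2,\qquad \bar d_\alpha=\mathbb ER^\alpha/v_\alpha^\alpha\le d.$$

**Definition 1.** The *hindsight risk* is
$$\mathcal H=\mathbb E\min_{\tau\ge0}\|\widehat\Sigma(\tau)-\Sigma\|_2+\|\Sigma\|_2/\sqrt n.$$

The next notion is due to Fan et al. (2019).

**Definition 2.** $X$ has *symmetric innovation* if, in some orthonormal eigenbasis of $\Sigma$, changing the sign of any one coordinate preserves its law.

For $d\times K$ matrices with orthonormal columns, let $\rho(V,W)=\|VV^T-WW^T\|_F$.

## 3 Self-tuned distributed PCA algorithm

**Rule A (Ke et al.).** Let $G(\tau)=\sum_i(R_i/\tau\wedge1)^2U_iU_i^T$. The function $\|G(\tau)\|_2$ is continuous, nonincreasing and tends to zero. Let $\widehat\tau_z$ be the largest root of $\|G(\tau)\|_2=z$, or zero if there is no root.

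**Rule B.** Let $n=2k$ and $t\ge1$. Write $A_1(\tau)$ and $A_2(\tau)$ for the averages of $Y_i(\tau)$ over the two halves of the sample. On the grid $\mathcal G=\{2^j:j\in\mathbb Z\}$, put
$$D(s)=\sup_{s'\in\mathcal G,\ s'\le s}\|A_1(s')-A_2(s')\|_2+\frac{ts}{k}.$$
For $\tau<s$, let $Q_{\tau,s}$ be the projector onto the top eigenspace of $A_1(s)-A_1(\tau)$, divided by its rank. Call $\tau\in\mathcal G$ *accepted* if
$$\operatorname{tr}\big[Q_{\tau,s}\big(A_2(s)-A_2(\tau)\big)\big]\le D(s)\quad\text{for all }s\in\mathcal G,\ s>\tau.\tag{3}$$
Every grid level above $\max_iR_i$ is accepted. Let $\widetilde\tau_t$ be the infimum of the accepted levels.

Thus the first half finds the direction in which raising the level matters most. The second half checks whether the gain in that direction exceeds the noise. The ordered comparisons follow Lepski (1990), and testing a separating direction on fresh data resembles the Scheffé tests in Devroye and Lugosi (2001).

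> **Algorithm 1.**
>
> **Input:** $n$ observations on each of $m$ servers, and a rank $K$.
>
> 1. Server $\ell$ chooses its level by Rule A or Rule B and computes $\widehat\Sigma^{(\ell)}$ from all its observations.
> 2. It sends the top $K$ eigenvectors $\widehat V_K^{(\ell)}$, breaking ties uniformly at random.
> 3. The center forms $\widetilde\Sigma=m^{-1}\sum_\ell\widehat V_K^{(\ell)}\widehat V_K^{(\ell)T}$.
>
> **Output:** the top $K$ eigenvectors $\widetilde V_K$ of $\widetilde\Sigma$.

## 4 Main results

### 4.1 Covariance estimation with the self-tuning equation

Let $\mu=0.1585\ldots$ be the root in $(0,1)$ of $\mu-\log\mu=2$, and put
$$C_\alpha=(1-\mu)\mu^{-1/\alpha}.$$
These constants decrease from $C_1=5.305\ldots$ to $C_2=2.112\ldots$.

**Lemma 1.** Let $z\ge2$, $\alpha\in[1,2]$ and $s>0$. Suppose that
$$M=n\,\mathbb E\big[\min\{(R/s)^\alpha,(R/s)^2\}\,UU^T\big]$$
satisfies $\|M\|_2\le z$. With probability at least $1-6(\operatorname{tr}M/z)e^{-z}$,
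$$-\frac{3+\log2}{2}\,\frac{sz}{n}\,I\ \preceq\ \widehat\Sigma(\widehat\tau_z)-\Sigma\ \preceq\ C_\alpha\frac{sz}{n}\,I.$$

Neither $s$ nor $\alpha$ enters Rule A, so both can be chosen to suit the distribution.

**Theorem 1.** (i) For every $z\ge2$ and every $\alpha\in(1,2]$ with $v_\alpha<\infty$,
$$\mathrm P\Big(\|\widehat\Sigma(\widehat\tau_z)-\Sigma\|_2>C_\alpha v_\alpha(z/n)^{1-1/\alpha}\Big)\le6\bar d_\alpha e^{-z}.$$

(ii) The constant is exact. For each $C'<C_\alpha$ there is $\epsilon>0$ such that, for all large $z$, all $d$ and all $n\ge\max(dz,z^2)$, some distribution with symmetric innovation satisfies
$$\mathrm P\Big(\|\widehat\Sigma(\widehat\tau_z)-\Sigma\|_2>C'v_\alpha(z/n)^{1-1/\alpha}\Big)\ge\tfrac12\min\{1,de^{-(1-\epsilon)z}\}.$$

**Remark 1.** The corresponding bound of Ke et al. (2019, Theorem 3.2) has constant 2, for a level computed from the true fourth-moment parameter. Theorem 1 has constant $2.112\ldots$ and uses no grid, sample splitting or prior bound on the moments.

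### 4.2 Comparison with the best level in hindsight

We first show that one deterministic level does essentially as well as the oracle.

**Lemma 2.** There is a deterministic $\tau_0\in[0,\infty)$ such that
$$B(\tau_0)+F(\tau_0)+\sigma(\tau_0)/\sqrt n\lesssim\mathcal H.$$

**Theorem 2.** Let $z\ge2$.

(i) With probability at least $1-6de^{-z}$, we have $\|\widehat\Sigma(\widehat\tau_z)-\Sigma\|_2\le C\sqrt z\,\mathcal H$.

(ii) If $d\ge C$ and $n\ge dz$, there is a distribution with symmetric innovation for which, with probability at least $1/2$,
$$\|\widehat\Sigma(\widehat\tau_z)-\Sigma\|_2\ge c\,\max\Big\{z,\frac{\log d}{\log\log d}\Big\}^{1/2}\mathcal H.$$
For $z\ge\log d$, it can be taken spherical with kurtosis at most 15.

No choice of $z$ therefore makes Rule A competitive in high dimension. Rule B removes the loss.

**Lemma 3.** Let $t\ge1$, $\tau_1\in[0,\infty)$ and $\eta>0$ satisfy
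$$B(\tau_1)+F(\tau_1)+w(\tau_1)\sqrt{t/n}+\tau_1t/n\le\eta.$$
Then, for all $x\ge1$,
$$\mathrm P\big(\|\widehat\Sigma(\widetilde\tau_t)-\Sigma\|_2>Cx^2\eta\big)\le7(ex)^{-t}.$$

**Theorem 3.** For every centered distribution with finite covariance, every even $n$ and all $t,x\ge1$,
$$\mathrm P\big(\|\widehat\Sigma(\widetilde\tau_t)-\Sigma\|_2>Cx^2\sqrt t\,\mathcal H\big)\le7(ex)^{-t}.$$
In particular, $\widetilde\tau=\widetilde\tau_5$ satisfies (2).

**Remark 2.** The oracle is at least as accurate as Rule A for every $z$. Integrating Theorem 1(i) over $z$ and using $\|\Sigma\|_2\le v_\alpha$ gives
$$\mathcal H\lesssim v_\alpha\Big(\frac{\log(e\bar d_\alpha)}n\Big)^{1-1/\alpha}.\tag{4}$$
So Rule B adapts to $\alpha$, $v_\alpha$ and $\bar d_\alpha$ together. It also drops the logarithm whenever some truncation can, as on the spherical example in Theorem 2.

### 4.3 Distributed estimation with unknown tails

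Suppose the servers are independent and each holds $n$ i.i.d. centered observations with symmetric innovation. Their covariance matrices $\Sigma^{(\ell)}$ share a top eigenspace with basis $V_K$, and have gaps $\Delta_\ell=\lambda_K(\Sigma^{(\ell)})-\lambda_{K+1}(\Sigma^{(\ell)})>0$.

**Theorem 4.** If server $\ell$ uses Rule B with $t=5$, let $\delta_\ell$ be its hindsight risk. If it uses Rule A with $z=\log(2dn)\ge2$, let $\delta_\ell=v_\alpha(z/n)^{1-1/\alpha}$, evaluated for its distribution at any $\alpha=\alpha_\ell\in(1,2]$. If $\delta_\ell\le c\Delta_\ell$ for all $\ell$, then
$$\mathbb E\rho(\widetilde V_K,V_K)^2\lesssim\frac K{m^2}\sum_{\ell=1}^m\frac{\delta_\ell^2}{\Delta_\ell^2}.$$

**Remark 3.** For identical servers, four moments and $N=mn$, the root mean square error under Rule B is at most
$$C\,\frac{v_2}{\Delta}\sqrt{\frac{K\log(e\bar d_2)}N}.$$
Theorem 2 of Li, Bao and Zhang has $\bar d_2$ in place of $\sqrt{\log(e\bar d_2)}$ and requires $v_2$ to be known, although it controls the stronger $\psi_1$-norm.

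## 5 Discussion

Equation (1) is justified in the worst case over each moment class, but it cannot follow the best level for each distribution. A large right-hand side truncates too much when the large observations are spread over the sphere. A small one truncates too little when they accumulate along a few axes. Rule B distinguishes these cases from the data.

Our comparison is within the family of norm truncations. Estimators outside this family, such as that of Abdalla and Zhivotovskiy (2022), can have a better dependence on the confidence level. We have assumed a known mean, and we have neither optimized the constant in (2) nor studied it numerically.

## A Appendix

We use the following standard results.

**(T1)** (Tropp, 2012, Corollary 3.3, iterated.) For i.i.d. bounded symmetric matrices $W_i$ and a fixed symmetric $H$,
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iW_i\Big)\le\operatorname{tr}\exp\big(H+n\log\mathbb Ee^{W_1}\big).$$

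**(T2)** (Ledoux and Talagrand, 1991, Propositions 2.3 and 6.8.) Let $S$ be a sum of independent, symmetrically distributed vectors. The probability that some partial sum has norm above $a$ is at most $2\mathrm P(\|S\|>a)$, and the same holds for the individual summands. If the summands have norm at most $b$ and $\mathrm P(\|S\|>a)\le1/72$, then $\mathbb E\|S\|^2\lesssim a^2+b^2$.

**(T3)** (Talagrand's inequality; Massart, 2000, Theorem 4.) Let $Z=\sup_f|k^{-1}\sum_{i\le k}(f(\xi_i)-\mathbb Ef)|$, for i.i.d. $\xi_i$ and a countable class with $|f|\le b$ and $\operatorname{Var}f\le\varsigma^2$. Put $r=C(\varsigma\sqrt{y/k}+by/k)$. Each of the inequalities $Z\le2\mathbb EZ+r$ and $Z\ge\mathbb EZ/2-r$ holds with probability at least $1-e^{-y}$.

The matrix $\widehat\Sigma(\tau)$ increases with $\tau$ in the order $\preceq$. The function $B$ is nonincreasing, $w$ and $\sigma$ are nondecreasing, and $\|\mathbb EY(\tau)\|_2\le w(\tau)\le\sigma(\tau)$. By the contraction principle for random signs, $F$ is nondecreasing and $F(2\tau)\le2F(\tau)$. For $\tau<s$,
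$$B(\tau)\le B(s)+\sigma(s)^2/\tau,\qquad w(s)\le w(\tau)+\sqrt{sB(\tau)}.\tag{5}$$
The first inequality follows from $R\wedge s-R\wedge\tau\le(R\wedge s)^2/\tau$. The second holds because $\theta^T(Y(s)-Y(\tau))\theta$ lies in $[0,s]$ and has mean at most $B(\tau)$.

### A.1 Proof of Lemma 1

We begin with a trace bound, using the function $\phi(y)=e^y-y-1$ as in Minsker (2017) and Li, Bao and Zhang (2020). Suppose that $S=H+\sum_iW_i$ satisfies $\mathbb ES\succeq0$ and
$$H+n(\mathbb Ee^{W_1}-I)\preceq aM$$
for some $a>0$. By (T1), the inequality $\log y\le y-1$, and convexity of the exponential on $[0,az]$,
$$\mathbb E\operatorname{tr}\phi(S)\le\operatorname{tr}(e^{aM}-I)\le(\operatorname{tr}M/z)e^{az}.$$
Since $\phi\ge0$, and $\phi(y)\ge e^y/2$ for $y\ge2$, Markov's inequality gives
$$\mathrm P\big(\lambda_{\max}(S)\ge(1+a)z\big)\le2(\operatorname{tr}M/z)e^{-z}.\tag{6}$$
We apply (6) three times.

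*The level is not too large.* Put $\bar\tau=s\mu^{-1/\alpha}$, $g=R/\bar\tau\wedge1$ and $\lambda=\log(1/\mu)=2-\mu$. Then
$$g^2\le\mu\min\{(R/s)^\alpha,(R/s)^2\},$$
so $n\mathbb Eg^2UU^T\preceq\mu M$. Take $W=\lambda g^2UU^T$ and $H=0$. Since $e^{\lambda g^2}-1\le g^2(e^\lambda-1)$, we may take $a=1-\mu$, for which $1+a=\lambda$. Outside the event in (6), $\|G(\bar\tau)\|_2<z$, and hence $\widehat\tau_z<\bar\tau$.

*Upper deviation.* Take $W=\lambda gUU^T$ and $H=-n\mathbb EW$. Since $\phi(\lambda g)\le g^2\phi(\lambda)$, we may take $a=\mu\phi(\lambda)$, for which $1+a=\lambda(1-\mu)$. Outside the first two exceptional events,
$$\widehat\Sigma(\widehat\tau_z)\preceq\widehat\Sigma(\bar\tau)\preceq\mathbb EY(\bar\tau)+(1-\mu)\frac{\bar\tau z}nI\preceq\Sigma+C_\alpha\frac{sz}nI.$$

*Lower deviation.* Rule A always gives $\sum_i1\{R_i>\widehat\tau_z\}U_iU_i^T\preceq zI$, including when $\widehat\tau_z=0$. Hence, on every sample and for every $\kappa>0$,
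$$\widehat\Sigma(\widehat\tau_z)\succeq\widehat\Sigma(\kappa)-\frac{\kappa z}nI.\tag{7}$$
Choose $\kappa=s(\log2)/2$, $W=-2Y(\kappa)/s$ and $H=2n\Sigma/s$. Then $S=(2n/s)(\Sigma-\widehat\Sigma(\kappa))$ has positive semidefinite mean. For $y=R/s$,
$$e^{-\min(2y,\log2)}-1+2y\le2\min(y,y^2).$$
This is Taylor's inequality when $2y\le\log2$. Otherwise the left side is $2y-1/2$, which is at most both $2y$ and $2y^2$.

Thus (6) applies with $a=2$, and outside a third exceptional event, $\Sigma-\widehat\Sigma(\kappa)\preceq(3sz/2n)I$. Combine this with (7). ∎

### A.2 Proof of Theorem 1

(i) Take $s=v_\alpha(n/z)^{1/\alpha}$ in Lemma 1. Then $\|M\|_2\le z$ and $\operatorname{tr}M\le z\bar d_\alpha$. Also $(3+\log2)/2<C_2\le C_\alpha$.

(ii) For $q\le1/d$, let $P_q$ put mass $q/2$ on each of $\pm e_1,\dots,\pm e_d$ and the remaining mass at zero. Then $\Sigma=qI$ and $v_\alpha^\alpha=q$. Let $N_j$ count the observations on axis $j$. If $\max_jN_j\ge z$, then $\widehat\tau_z\ge1$, nothing is truncated, and
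$$\|\widehat\Sigma(\widehat\tau_z)-\Sigma\|_2\ge\max_jN_j/n-q.\tag{8}$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so
$$\mathrm P(\max_jN_j\ge y)\ge1-\exp\{-d\,\mathrm P(N_1\ge y)\}.\tag{9}$$

Choose $\nu\in(\mu,1)$ with $(1-\nu)\nu^{-1/\alpha}>C'$, and set $q=\nu z/n$. When $\max_jN_j\ge z$, the right side of (8) is at least
$$(1-\nu)z/n=(1-\nu)\nu^{-1/\alpha}v_\alpha(z/n)^{1-1/\alpha}.$$
For $n\ge z^2$, Stirling's formula gives
$$\mathrm P(N_1=\lceil z\rceil)=\exp\{-z(\nu-1-\log\nu)+O(\log z)\}.$$
Since $\nu-1-\log\nu<1$, the claim follows from (9). ∎

### A.3 Proof of Lemma 2

Let $\tau^*$ be the smallest minimizer of $\|\widehat\Sigma(\tau)-\Sigma\|_2$, and let $\mathcal E$ be the minimum. Note that $\tau^*\le\max_iR_i$. Put $\gamma=10^{-3}$ and choose a quantile $\tau_0$ with
$$\mathrm P(\tau^*\le\tau_0)\ge2\gamma,\qquad\mathrm P(\tau^*\ge\tau_0)\ge1-2\gamma.$$
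Write $Y_i=Y_i(\tau_0)$ and $w=w(\tau_0)$. Primes denote independent copies.

*Step 1: the variance in a fixed direction.* Fix a unit vector $\theta$, and let $\zeta_i=\langle X_i,\theta\rangle^2$, with average $\bar\zeta$. Truncation only decreases quadratic forms, so $(\mathbb E\zeta_1-\bar\zeta)_+\le\mathcal E$. Therefore $\mathbb E|\bar\zeta-\mathbb E\zeta_1|\le2\mathcal H$. By symmetrization,
$$\mathbb E\Big|\sum_i\varepsilon_i\zeta_i\Big|\le4n\mathcal H+\sqrt n\|\Sigma\|_2\le5n\mathcal H.$$

Let $T=\sum_i(\theta^TY_i\theta)^2\le\sum_i\zeta_i^2$ and $a=\mathbb E\sqrt T$. Khintchine's inequality gives $a\lesssim n\mathcal H$. By Hölder's inequality and independence,
$$(\mathbb ET)^3\le a^2\,\mathbb ET^2\le a^2\big((\mathbb ET)^2+\tau_0^2\,\mathbb ET\big).$$
Hence $\mathbb ET\le a^2+a\tau_0$. Taking the supremum over $\theta$ yields
$$w^2/n\lesssim\mathcal H^2+\mathcal H\tau_0/n.\tag{10}$$

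*Step 2: accuracy of $\tau_0$ in probability.* Let $L=\lambda_{\max}(\Sigma-\widehat\Sigma(\tau_0))$, with top eigenvector $\widehat\theta$. Replacing $Y_i$ by $Y_i'$ decreases $L$ by at most $\widehat\theta^TY_i'\widehat\theta/n$. As $\widehat\theta$ is independent of $Y_i'$, the Efron–Stein inequality gives $\operatorname{Var}L\le w^2/n$.

On $\{\tau^*\le\tau_0\}$, monotonicity gives $L\le\mathcal E$. Since $\mathrm P(\mathcal E>\mathcal H/\gamma)\le\gamma$, we have $\mathrm P(L\le\mathcal H/\gamma)\ge\gamma$. Put
$$b=\mathcal H/\gamma+2w/\sqrt{\gamma n}.$$
Two applications of Chebyshev's inequality give $\mathbb EL\le b-w/\sqrt{\gamma n}$ and then $\mathrm P(L>b)\le\gamma$. In particular, $B(\tau_0)\le\mathbb EL\le b$.

On $\{\tau^*\ge\tau_0\}$, monotonicity gives $\lambda_{\max}(\widehat\Sigma(\tau_0)-\Sigma)\le\mathcal E$. Consequently $\mathrm P(\|\widehat\Sigma(\tau_0)-\Sigma\|_2>b)\le4\gamma$. The sum $S=\sum_i(Y_i-Y_i')$ therefore satisfies
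$$\mathrm P(\|S\|_2>2nb)\le8\gamma<1/72.\tag{11}$$

*Step 3: the size of $\tau_0$.* Suppose $\tau_0>0$. With probability at least $1-2\gamma$, some $R_i\ge\tau_0$. For the first such $i$,
$$\|Y_i-Y_i'\|_2\ge\tau_0-U_i^TY_i'U_i.$$
By Markov's inequality, the last term is at most $2\|\Sigma\|_2$ with conditional probability at least $1/2$. On the other hand, (11) and (T2) give $\mathrm P(\max_i\|Y_i-Y_i'\|_2>2nb)\le16\gamma$. It follows that
$$\tau_0\le2nb+2\|\Sigma\|_2\le3nb,$$
which also holds if $\tau_0=0$. Now (10) gives $b\lesssim\mathcal H+\sqrt{\mathcal Hb}$. Thus $b\lesssim\mathcal H$ and $\tau_0\lesssim n\mathcal H$.

*Step 4: moments.* By (11) and (T2), $\mathbb E\|S\|_2^2\lesssim n^2\mathcal H^2$. Since $\mathbb ES^2=2n(\mathbb EY_1^2-(\mathbb EY_1)^2)$,
$$\sigma(\tau_0)^2\le\mathbb E\|S\|_2^2/(2n)+\|\Sigma\|_2^2\lesssim n\mathcal H^2.$$
Jensen's inequality gives $nF(\tau_0)\le\mathbb E\|S\|_2+\sqrt n\|\Sigma\|_2\lesssim n\mathcal H$. ∎

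### A.4 Proof of Theorem 2

(i) Take $\tau_0$ from Lemma 2 and set
$$s=\sigma(\tau_0)\sqrt{n/z}+2nB(\tau_0)/z.$$
The function $\min(y,y^2)$ is 2-Lipschitz on $[0,\infty)$. Splitting $R=R\wedge\tau_0+(R-\tau_0)_+$ shows that the matrix in Lemma 1, with $\alpha=1$, satisfies
$$\|M\|_2\le n\sigma(\tau_0)^2/s^2+2nB(\tau_0)/s\le z.$$
Hence $\operatorname{tr}M\le dz$. Since $sz/n\lesssim\sqrt z\,\mathcal H$, Lemma 1 gives the claim.

(ii) Put $z_0=\log d/(2\log\log d)$.

*Case $z<z_0$.* Use $P_q$ from A.2 with $q=1/n$. The level zero shows that $\mathcal H\le2/n$. For $j=\lceil z_0\rceil$,
$$\mathrm P(N_1=j)\ge j^{-j}/4=d^{-1/2+o(1)}.$$
By (8) and (9), the error is at least $(z_0-1)/n$ with probability tending to one as $d\to\infty$.

*Case $z\ge z_0$.* Put $q=dz/(8n)$. Let $U$ be uniform on the sphere. Independently, let $R=d/\sqrt q$ with probability $q$, and $R=d/2$ otherwise. Then $I/2\preceq\Sigma\preceq I$ and $\mathbb E\langle X,\theta\rangle^4\le15/4$ for unit $\theta$.

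Let $G_1$ and $G_0$ be the sums of $U_iU_i^T$ over the large and small observations. A sum of $j$ such projectors has expected spectral distance at most $C(\sqrt{j/d}+1)$ from $(j/d)I$ (Vershynin, 2018, Theorem 4.7.1). Condition on the number of large observations, whose variance is at most $nq$. This gives
$$\mathbb E\|G_1-\mathbb EG_1\|_2\lesssim\sqrt z,\qquad\mathbb E\|G_0-\mathbb EG_0\|_2\lesssim\sqrt{n/d}.$$
Hence, for every fixed $\tau$,
$$\mathbb E\|\widehat\Sigma(\tau)-\mathbb EY(\tau)\|_2\lesssim\frac{d\sqrt z}{n\sqrt q}+\frac dn\sqrt{\frac nd}\lesssim\sqrt{\frac dn}.\tag{12}$$
Taking $\tau=d/\sqrt q$ shows that $\mathcal H\lesssim\sqrt{d/n}$.

At $\tau'=d/(2\sqrt q)$ we have $G(\tau')=G_1+qG_0$, whose mean is at most $(z/4)I$. By Markov's inequality, $\widehat\tau_z<\tau'$ with probability at least $1-Cz^{-1/2}$. On that event,
$$\lambda_{\max}\big(\Sigma-\widehat\Sigma(\widehat\tau_z)\big)\ge B(\tau')-\|\widehat\Sigma(\tau')-\mathbb EY(\tau')\|_2.$$
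Here $B(\tau')=\sqrt q/2$. By (12), the error is at least $\sqrt q/4\ge c\sqrt z\,\mathcal H$ with probability at least $1-Cz^{-1/2}$. This exceeds $1/2$ for large $d$. ∎

### A.5 Proof of Lemma 3

Let $\Lambda\ge1$ be a universal constant, to be chosen in Step 1. Let $\bar\tau$ be the smallest $s\in\mathcal G$ with $s\ge\tau_1$ such that
$$ts/k\ge e^2x\eta\quad\text{or}\quad F(s)\ge\Lambda x^2\eta.\tag{13}$$
It exists because the first condition holds for large $s$ and both fail for small $s$. Either $\bar\tau<2\tau_1$, or both conditions fail at $\bar\tau/2$. In each case,
$$t\bar\tau/k\le2e^2x\eta,\qquad F(\bar\tau)\le2\Lambda x^2\eta.\tag{14}$$
By (5), $w(\bar\tau)\le w(\tau_1)+\sqrt{\bar\tau\eta}$. Therefore
$$w(\bar\tau)\sqrt{tx/k}+\bar\tau tx/k\le Cx^2\eta,\tag{15}$$
with $C$ independent of $\Lambda$. We apply (T3) with $y=tx$, noting that $e^{-tx}\le(ex)^{-t}$.

*Step 1: $D(\bar\tau)\ge e^2x\eta$ with probability at least $1-(ex)^{-t}$.* This is immediate if the first condition in (13) holds. Otherwise the second holds. Pair the observations in the two halves. By symmetry and Jensen's inequality,
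$$\mathbb E\|A_1(\bar\tau)-A_2(\bar\tau)\|_2\ge F(\bar\tau)-w(\bar\tau)/\sqrt k.$$
Apply (T3) to the functions $\theta^T(Y(\bar\tau)-Y'(\bar\tau))\theta$ of the pairs. By (15), with the stated probability,
$$\|A_1(\bar\tau)-A_2(\bar\tau)\|_2\ge(\Lambda/2-C)x^2\eta.$$
Fix $\Lambda$ so that $\Lambda/2-C\ge e^2$.

*Step 2: $\bar\tau$ is accepted.* For $s\in\mathcal G$ with $s>\bar\tau$, put
$$T_s=\frac ks\operatorname{tr}\big[Q_{\bar\tau,s}(A_2(s)-A_2(\bar\tau))\big].$$
Given the first half of the sample, $T_s$ is a sum of independent variables in $[0,1]$. Its mean is at most $kB(\bar\tau)/s\le k\eta/s$.

Let $a_s=e^2xk\eta/s$ and $y_s=\max(a_s,t)$. On the event of Step 1, $kD(s)/s\ge y_s$, so (3) can fail at $s$ only if $T_s>y_s$. Chernoff's inequality gives
$$\mathrm P(T_s>y_s)\le\Big(\frac{a_s}{ex\,y_s}\Big)^{y_s}=
\begin{cases}(ex)^{-a_s},&a_s\ge t,\\[2pt](ex)^{-t}(a_s/t)^t,&a_s<t.\end{cases}$$
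Successive values of $a_s$ differ by a factor of two. Each of the two ranges therefore sums to at most $2(ex)^{-t}$, however many levels it contains. Together with Step 1, this shows that $\bar\tau$ is accepted with probability at least $1-5(ex)^{-t}$.

*Step 3: fluctuations below $\bar\tau$.* For $h=1,2$, let
$$Z_h=\sup_{0\le\tau\le\bar\tau}\|A_h(\tau)-\mathbb EY(\tau)\|_2.$$
We have $Y_i(\tau)=c_\tau(R_i)Y_i(\bar\tau)$, where $c_\tau(r)=(r\wedge\tau)/(r\wedge\bar\tau)$ and $c_\tau(0)=1$. This function is nonincreasing and takes values in $[0,1]$.

Order the observations of one half by increasing $R_i$. By summation by parts, $\|\sum_i\varepsilon_iY_i(\tau)\|_2$ is at most the largest norm of a partial sum of the $\varepsilon_iY_i(\bar\tau)$, simultaneously for all $\tau\le\bar\tau$. Symmetrization and (T2), applied conditionally on the data, give $\mathbb EZ_h\lesssim F(\bar\tau)$. By (T3), (14) and (15),
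$$Z:=Z_1+Z_2\lesssim x^2\eta$$
with probability at least $1-2(ex)^{-t}$.

*Step 4: conclusion.* Assume the events above. For any accepted $\tau<\bar\tau$,
$$\begin{aligned}\|A_1(\bar\tau)-A_1(\tau)\|_2&=\operatorname{tr}\big[Q_{\tau,\bar\tau}(A_1(\bar\tau)-A_1(\tau))\big]\\&\le D(\bar\tau)+2Z\le3Z+t\bar\tau/k.\end{aligned}$$
Since $\widehat\Sigma=(A_1+A_2)/2$, every accepted $\tau\le\bar\tau$ satisfies
$$\|\widehat\Sigma(\tau)-\Sigma\|_2\le5Z+t\bar\tau/k+B(\bar\tau)\lesssim x^2\eta.$$
By Step 2, $\widetilde\tau_t$ is such a level or a limit of such levels. Continuity of $\widehat\Sigma(\cdot)$ completes the proof. ∎

### A.6 Proof of Theorem 3

Take $\tau_0$ from Lemma 2 and put $\tau_1=\min(\tau_0,n\mathcal H/\sqrt t)$. By (5),
$$B(\tau_1)\le B(\tau_0)+\frac{\sigma(\tau_0)^2\sqrt t}{n\mathcal H}\lesssim\sqrt t\,\mathcal H.$$
Moreover, $F(\tau_1)\le F(\tau_0)$, $w(\tau_1)\le\sigma(\tau_0)$ and $\tau_1t/n\le\sqrt t\,\mathcal H$. Thus Lemma 3 applies with $\eta=C\sqrt t\,\mathcal H$.

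For $t=5$ and $y\ge1$, taking $x=y^{1/4}$ gives
$$\mathrm P\big(\|\widehat\Sigma(\widetilde\tau_5)-\Sigma\|_2^2>Cy\mathcal H^2\big)\le7y^{-5/4}.$$
Integration proves (2). ∎

### A.7 Proof of Theorem 4

We follow the symmetry argument of Fan et al. (2019). Let $\Pi=V_KV_K^T$, $P_\ell=\widehat V_K^{(\ell)}\widehat V_K^{(\ell)T}$ and $e_\ell^2=\mathbb E\|P_\ell-\Pi\|_2^2$. The Davis–Kahan theorem gives
$$\|P_\ell-\Pi\|_2\le\min\big\{1,\,2\|\widehat\Sigma^{(\ell)}-\Sigma^{(\ell)}\|_2/\Delta_\ell\big\}.$$
Under Rule B, Theorem 3 yields $e_\ell\lesssim\delta_\ell/\Delta_\ell$. Under Rule A, Theorem 1 yields $e_\ell^2\lesssim\delta_\ell^2/\Delta_\ell^2+1/n$, and the last term is absorbed because $v_\alpha\ge\|\Sigma^{(\ell)}\|_2\ge\Delta_\ell$. For small $c$, every $e_\ell$ is at most $1/4$.

Both rules select the same level when an orthogonal map is applied to the whole sample. The reflection $2\Pi-I$ preserves each sampling law, so it commutes with each $\mathbb EP_\ell$. Hence $\mathbb E\widetilde\Sigma$ commutes with $\Pi$ and lies within $1/4$ of it. Its top $K$ eigenspace is therefore spanned by $V_K$, with gap at least $1/2$.

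The Frobenius form of the Davis–Kahan theorem (Yu, Wang and Samworth, 2015, Theorem 2) gives $\rho(\widetilde V_K,V_K)^2\le32\|\widetilde\Sigma-\mathbb E\widetilde\Sigma\|_F^2$. By independence, and because $P_\ell-\Pi$ has rank at most $2K$,
$$\mathbb E\rho(\widetilde V_K,V_K)^2\le\frac{32}{m^2}\sum_\ell\mathbb E\|P_\ell-\Pi\|_F^2\le\frac{64K}{m^2}\sum_\ell e_\ell^2.\qquad∎$$
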